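# Approximate reference compression of graphs in subquadratic time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider compressing a directed graph with $n$ vertices and $m$ edges by copying parts of each adjacency list from at most $c$ other lists. In the cost model of Adler and Mitzenmacher, the best choice for $c=1$ is a maximum weight branching, whose edge weights can take quadratic time to compute. For $c=2$ the problem is NP-hard. For every fixed $\rho>0$ we give a randomized compressor that runs in time $\tilde O((m+n)n^\rho)$ and competes with the best choice for all $c$ at once. If the optimum uses $\beta$ bits per edge and the average degree is at least $c\log n\log\log n$, the compressor uses $\beta+O(\log(2\beta c))$ bits per edge. On arbitrary graphs, apart from $O(n)$ bits, it is within a factor $O(\log\log n)$ of the optimum for polylogarithmic $c$, and a variant is within a constant factor for $c=1$. Our output format is more liberal than the one it is measured against: it allows more references, compressed masks and, except in the variant, cyclic references. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, some change of format is necessary.

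## 1. Introduction

Given a directed graph, a *$c$-scheme* assigns to each vertex at most $c$ references, without creating a cycle. Each adjacency list is then stored by naming the references, marking the links copied from them, and writing out the remaining links. Adler and Mitzenmacher [2] introduced this model for web graphs. Motivated by the cost of finding good references, we prove the following result.

Fix $\rho>0$. If the best $c$-scheme uses $\beta$ bits per edge and the average degree is at least $c\log n\log\log n$, then in time $\tilde O((m+n)n^\rho)$ we can find, with high probability, a lossless encoding that uses

$$\beta+O(\log(2\beta c))\quad\text{bits per edge.}$$

Thus, for constant $c$, the encoding is within a constant factor of the optimum on these graphs, and the factor tends to $1$ as $\beta$ grows. With no assumption on the degrees, and apart from $O(n)$ bits, we obtain a factor $O(\log\log n)$ for polylogarithmic $c$ and a constant factor for $c=1$. The algorithms receive only the graph.

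The encodings are not themselves $c$-schemes, and Section 2.1 shows that insisting on $c$-schemes makes the problem hard to approximate. Our results concern collections of sets and do not cover Lempel–Ziv deltas of strings. We have not optimized the constants.

### 1.1. Branchings and reference compression

With one reference per item, an optimal scheme is a maximum weight branching in a graph whose edge weights are the pairwise savings [2,16]. Branchings can be found quickly once the weights are known [11], so the expense lies in the weights. Bagchi, Bhargava and Suel [3] showed that the $k$ heaviest edges entering each vertex preserve a fraction $k/(k+1)$ of the savings.

Three difficulties remain. First, the heavy edges have to be found, and [3] leaves this to similarity measures that need not agree with the true savings. Under the Strong Exponential Time Hypothesis, even the largest overlap between two families of $n$ sets of size $n^{o(1)}$ cannot be approximated within a constant factor in time $n^{2-\varepsilon}$ [1]. Locality-sensitive hashing gives approximate spanning trees for Hamming distance [13], but that is a different objective. Here a link missing from the reference costs $\log n$ bits, while a surplus link costs one bit. Practical systems search a short window of nearby vertices [4].

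Second, retaining most of the savings says little about the compressed size when the data is very redundant.

Third, a list may draw on several others, and the problem is NP-hard with two references [2]. The edge-disjoint branchings studied in [3] can now be computed quickly [19], but they do not model this case: their union can have cycles, and the savings from different references do not add up. For arbitrary weights on reference sets, a fraction $1/c$ of the savings is achievable [20], and this is nearly optimal under the Unique Games Conjecture [14].

For the compressed size, we know of no earlier guarantee better than the trivial factor $O(\log n)$ when $c\ge2$, even in polynomial time. Nor do we know of a constant-factor guarantee in strongly subquadratic time when $c=1$.

Our approach has two parts. We forbid cycles only among the copies of each individual link, in the spirit of the macro schemes of Storer and Szymanski [17]. The task then resembles building a topic-connected overlay [7], and the set cover accounting of [9] applies. As in [3], a large component can afford to lose one edge. We also do not look for the best reference. Hashing with Broder's sketches [5] turns a relative overlap $\delta$ into one of about $\delta^{O(1/\rho)}$; see [8,13]. This is a poor approximation of the overlap, but the number of bits needed to copy a link is logarithmic in the inverse overlap, so it grows by only a constant factor.

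## 2. Compression with several references

Let $G$ have vertex set $V=\{1,\dots,n\}$, with $n\ge4$, and $m\ge1$ edges. The list of out-neighbors of $v$ is $N(v)$. We call its members *links* and write $d_v=|N(v)|$. Logarithms are to base $2$, and $L=\lceil\log n\rceil$. We fix $\rho\in(0,1]$. Constants in $O(\cdot)$ may depend on $\rho$, and $\tilde O(\cdot)$ also hides powers of $L$.

A $c$-scheme consists of sets $R(v)\subseteq V$ of size at most $c$ such that the pairs $(u,v)$ with $u\in R(v)$ form an acyclic graph. Each reference costs a name and a bit mask, and each link that is not copied costs a name. The cost of the scheme is therefore

$$\sum_v\Big(\sum_{u\in R(v)}(L+d_u)+L\,\Big|N(v)\setminus\bigcup_{u\in R(v)}N(u)\Big|\Big).$$

This is always at least $m$. We denote its minimum by $\mathrm{OPT}_c$. Our main theorem will be derived from the more general Theorem 2.3.

**Theorem 2.1.** *There is a randomized algorithm that runs in time $\tilde O((m+n)n^\rho)$ and outputs a string from which $G$ can always be recovered in time $\tilde O(m+n)$. With probability at least $1-1/n$, the following holds for every $c\ge1$ and every $c$-scheme. If the scheme costs $\beta m$ bits and has $P$ references in total, then the string has length at most*

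$$\beta m+O\big(m\log(2\beta c)+PL\log L+n\big).$$

Since $P\le cn$, this gives the bound displayed in the introduction. Since $PL\le\beta m$, it also gives length $O(\mathrm{OPT}_c\log\log n+n)$ for polylogarithmic $c$.

### 2.1. Hardness of keeping the original format

We first show that an algorithm which must output a $c$-scheme cannot do as well.

**Theorem 2.2.** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every constant $\alpha$ there is a constant $c$ such that no randomized polynomial-time algorithm finds, on every graph, a $c$-scheme of cost at most $\alpha\,\mathrm{OPT}_c$.*

**Proof.** We use the following result of [12]. Under the conjecture, for every $\gamma>0$ it is NP-hard to distinguish two cases for a loopless digraph with arc weights summing to $1$. In the *yes* case, some vertex order has forward weight at least $1-\gamma$. In the *no* case, every order has forward weight at most $1/2+\gamma$. Take $\gamma\le1/18$.

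We first make the instance sparse. Let $D$ be a large constant depending on $\gamma$, and let $M$ be a sufficiently large polynomial in the input size. Let $\nu(a)$ be half the total weight of the arcs at vertex $a$. Replace $a$ by $\lceil M\nu(a)+\sqrt M\rceil$ clones, giving $k$ clones in all, with $M\le k\le2M$. Sample $DM$ arcs independently according to their weights, and place each between random clones of its ends.

For any order of the clones, the probability that a sampled arc is forward is an average of forward weights of orders of the original digraph. The family of forward-pair sets of linear orders has VC dimension less than $k$, since any $k$ pairs contain an undirected cycle and no order orients it cyclically. By uniform convergence [18], for large $D$, with probability at least $0.99$ every order has a sampled forward fraction within $\gamma$ of its expectation.

A sampled arc meets a given clone with probability at most $2/M$, and joins two given clones with probability at most $2M^{-3/2}$. Hence the expected number of undirected cycles of length $2$, $3$ or $4$ is $O(D^4\sqrt M)$. By Chebyshev's inequality, the expected number of arcs meeting a clone of degree above $4D$ is at most $M$. Delete these arcs and the arcs on the short cycles. With probability at least $0.99$, at most $\gamma DM$ arcs are deleted.

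Put $c=4D$, and let $A$ be the number of remaining arcs. Then $ck\le9A$. In the yes case some order has at most $3\gamma A$ backward arcs. In the no case every order has at least $A/3$.

Choose a prime $q$ with $\sqrt c\le q\le2\sqrt c$. Give each clone a private copy of the plane $\mathbb F_q^2$, and assign distinct lines of that plane to its outgoing arcs. The list of a clone consists of its own plane and the lines of its incoming arcs. Finally, replace every point by $k$ new vertices with empty lists. We measure costs in units of $kL$ bits.

In the yes case, let each clone refer to its earlier in-neighbors. Masks and reference names cost $o(A)$ units, so the total is at most

$$kq^2+3\gamma Aq+o(A)\le A(37+3\gamma q).$$

In the no case, take a topological order of any $c$-scheme. If $(u,v)$ is a backward arc, then $u\notin R(v)$, so points of its line can be copied only from other out-neighbors of $u$. A reference of $v$ has at most one in-neighbor in common with $v$, and two distinct lines share at most one point. Each reference therefore supplies at most one point of the lines of the backward arcs entering $v$. The cost is at least $Aq/3-ck\ge A(q/3-9)$.

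The ratio of the two bounds exceeds $\alpha$ when $\gamma$ is small and $D$ is large. ∎

On the graphs just constructed, $\beta=\Theta(L)$, $n=O(m)$, and an optimal scheme has $P=O(\sqrt m)$. Theorem 2.1 encodes them in $(1+o(1))\mathrm{OPT}_c$ bits or fewer.

### 2.2. Copy forests

An *entry* is a pair $(v,x)$ with $x\in N(v)$. A *copy forest* $F$ is a branching on the $m$ entries in which the parent of $(v,x)$, if there is one, has the form $(u,x)$. Two lists may copy different links from each other.

Let $\lambda(F)$ be the number of roots. Let $g(u,v)$ be the number of entries of $v$ whose parent is an entry of $u$, and let $P(F)$ be the number of pairs with $g(u,v)>0$. Put $\ell(u,v)=|N(u)\cup N(v)|$ and

$$I(F)=\sum_{g(u,v)>0}g(u,v)\log\frac{2\ell(u,v)}{g(u,v)}.$$

We write $g$ and $\ell$ when the pair is understood.

**Theorem 2.3.** *There is a randomized algorithm with the running and decoding times of Theorem 2.1 whose output, with probability at least $1-1/n$, has length at most*

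$$L\lambda(F)+O\big(I(F)+P(F)L\log L+m+n\big)$$

*for every copy forest $F$. Its length never exceeds $Lm+2m+2n$.*

To obtain Theorem 2.1, assign each link copied by a $c$-scheme to one reference containing it. This gives a copy forest with $L\lambda(F)\le\beta m$ and $P(F)\le P$. We have

$$\log(2\ell/g)\le2+\log(d_u/g)+\log(d_v/g).$$

The masks have total length at most $\beta m$, so concavity gives $\sum g\log(d_u/g)\le m\log(1+\beta)$. For fixed $v$, the entropy bound on $c+1$ outcomes gives $\sum_u g\log(d_v/g)\le d_v\log(1+c)$. Hence

$$I(F)\le m\big(2+\log(1+\beta)+\log(1+c)\big),\tag{1}$$

and Theorem 2.1 follows.

Before proving Theorem 2.3, we show that a copy forest can be stored and decoded even when its references are cyclic.

**Lemma 2.4.** *A copy forest $F$ yields an encoding of $G$ of length at most*

$$L\lambda(F)+\sum_{g(u,v)>0}\Big(L+2g\log\frac{4\ell}{g}\Big)+2m+2n.$$

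*Encoding and decoding take time $\tilde O(m+n)$.*

**Proof.** For some residue $j$, at most $m/L$ entries have depth congruent to $j$ modulo $L$. Make these entries roots. The first term grows by at most $m$, and the sum does not grow because $g\log(4\ell/g)$ is increasing for $g\le\ell$. All depths are now below $L$.

The *history* of $(v,x)$ is the sequence $(u_1,\dots,u_h,0,x)$, where $(u_1,x),\dots,(u_h,x)$ are its proper ancestors, nearest first. Order each list lexicographically by history. (Sorting by upward paths is also used in [10].) In this order the roots of $v$ come first, and the remaining entries are grouped by the vertex $u$ they are copied from. Within a group, they appear in the same order as their parents do in the list of $u$.

For each $v$, write the number of its roots in unary, followed by their links. For each group, write a continuation bit, the name of $u$, the number $g$ in unary, and the positions of the $g$ parents in the list of $u$. End with a stop bit.

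We code the gaps between positions with the Elias gamma code, which spends at most $1+2\log a$ bits on a gap $a$. By concavity a group takes at most

$$L+1+2g+2g\log(d_u/g)\le L+2g\log(4\ell/g)$$

bits. The root counts and stop bits take at most $m+2n$ bits.

The decoder reads, for every position of every list, either its link or the position of its parent. It recovers each link by following fewer than $L$ pointers. ∎

**Proof of Theorem 2.3.** Let $s_0=\lceil24/\rho\rceil$. If $L<s_0$, writing out all lists takes $O(m+n)$ bits. Otherwise, for each integer $s_0\le s\le L$ and each pair $(u,v)$, define

$$\theta_s=\max\{s,\ \ell\,2^{-2L/s}\},\qquad \eta_s=\max\{s,\ 11\ell\,2^{-\rho L/(2s)}\},\qquad p_s=24L/s.$$

Also put $p_{s_0-1}=L$. We will pay $p_s$ bits for each link copied in stage $s$. Note that $24=p_L\le p_{L-1}\le\dots\le p_{s_0-1}=L$.

We record three estimates. If $\theta_s/2\le t\le\ell$, then

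$$2L+4t\log(4\ell/t)\le t\,(4L/s+12+8L/s)\le t\,p_s.\tag{2}$$

Directly from the definitions, $p_{s-1}\le25L/(\rho s)$, and

$$s\le j<\eta_s\ \Longrightarrow\ \frac Ls<\frac2\rho\log\frac{11\ell}{j}\ \Longrightarrow\ p_{s-1}=O\Big(\log\frac{11\ell}j\Big).\tag{3}$$

Finally, $g!\ge(g/e)^g$ gives, for $g\le\ell$,

$$\sum_{j=1}^g\log(11\ell/j)=O\big(g\log(2\ell/g)\big).\tag{4}$$

*The algorithm.* We maintain an undirected forest on the entries, initially without edges. All entries of a tree have the same link. A tree is *small* if it has fewer than $L$ entries. A link $x\in N(u)\cap N(v)$ is *open* for $(u,v)$ if the tree of $(v,x)$ is small and does not contain $(u,x)$. Let $t(u,v)$ be the number of open links. This number never increases.

We run stages $s=L,L-1,\dots,s_0$. Each stage consists of $\lceil32L\,2^{\rho L}\rceil$ rounds, and each round performs the following steps with fresh randomness.

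**Step 1.** Order $V$ uniformly at random. If $d_v\ge s$, the *key* of $v$ is the set of the first $s$ links of $N(v)$.

**Step 2.** Color each tree red or blue independently and uniformly, as in random-mate connectivity algorithms. A vertex with a key is a *seeker* if all its key entries lie in small red trees. It is a *donor* if they all lie in blue trees. A donor and a seeker *collide* if their keys are equal. Each seeker selects one donor it collides with, if there is one.

**Step 3.** Process the selected donor–seeker pairs $(u,v)$ one at a time. If currently $t(u,v)\ge\theta_s/2$, *accept* the pair and join $(u,x)$ to $(v,x)$ for every open link $x$.

After the last stage, root the trees arbitrarily and apply Lemma 2.4.

Equal keys are found by sorting. A seeker $v$ computes $\ell$ and the open links in time $O(d_v\log n)$, using binary search and a union–find structure. A round thus takes time $O((m+n)\log n)$, and there are $O(n^\rho L^2)$ rounds.

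*Effect of a stage.* We claim that, with probability at least $1-1/n$, every stage $s$ ends with

$$t(u,v)<\eta_s\quad\text{for all pairs }(u,v).\tag{5}$$

Consider a pair with $t$ open links at the start of a round. It collides exactly when the first $s$ members of $N(u)\cup N(v)$ are all open and the corresponding $2s$ distinct trees receive the right colors. This is impossible if $t<s$. Otherwise it has probability $4^{-s}\binom ts/\binom\ell s$, where

$$\Big(\frac t{e\ell}\Big)^s\le\binom ts\Big/\binom\ell s\le\Big(\frac t\ell\Big)^s.$$

Since $4e<11$, a pair with $t\ge\eta_s$ collides with probability at least $2^{-\rho L/2}$. A pair with $t<\theta_s$ collides with probability at most $2^{-2L}$.

Call a round *good* for $v$ if some donor collides with $v$ and every such donor had $t\ge\theta_s$ at the start of the round. As long as some pair $(u,v)$ violates (5), the next round is good for $v$ with conditional probability at least

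$$2^{-\rho L/2}-n2^{-2L}\ge\tfrac12\,2^{-\rho L/2}.$$

In a good round, at least $\theta_s/2$ small trees containing entries of $v$ grow, where $\theta_s$ refers to the selected pair. This is clear if the pair is accepted. If it is rejected, then at least $\theta_s/2$ of its links ceased to be open earlier in the round, and $x$ can cease to be open only when the tree of $(v,x)$ grows.

A good round therefore increases

$$\sum_{x\in N(v)}\min\{L,\ \text{size of the tree of }(v,x)\}$$

by at least $d_v2^{-2L/s}/2$. This sum is at most $Ld_v$, so the stage has at most $2L\,2^{2L/s}\le2L\,2^{\rho L/2}$ good rounds for $v$.

If a pair $(u,v)$ violates (5) at the end of the stage, it did so throughout. The probability of this for a given $v$ is thus at most the probability that a binomial variable with mean $\mu\ge16L\,2^{\rho L/2}$ is at most $\mu/8$. By the Chernoff bound this is at most $e^{-6L}\le n^{-6}$. A union bound over vertices and stages proves the claim.

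*Accounting.* Suppose an accepted pair adds $t$ edges in stage $s$. After rooting, these edges contribute to at most two groups, one in each direction. The cost of a group in Lemma 2.4 is increasing and subadditive in its size. These edges therefore cost at most $2L+4t\log(4\ell/t)$ bits, which is at most $tp_s$ by (2).

Let $\Phi_s$ be the number of trees after stage $s$, and put $\Phi_{L+1}=m$. Apart from $2m+2n$ bits, the output has length at most

$$\sum_{s=s_0}^Lp_s(\Phi_{s+1}-\Phi_s)+L\Phi_{s_0}=24m+\sum_{s=s_0}^L(p_{s-1}-p_s)\Phi_s.\tag{6}$$

The left side is at most $Lm$, which proves the last statement of the theorem.

Now assume (5), and let $F$ be any copy forest, with multiplicities $g(u,v)$. At most $m/L$ of our trees are not small. In each small tree choose an entry $(v,x)$ of least depth in $F$. Either it is a root of $F$, or its parent $(u,x)$ lies outside the tree. In the second case $x$ is open for $(u,v)$ and is one of the $g(u,v)$ links that $F$ copies along this pair. Hence

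$$\Phi_s\le\frac mL+\lambda(F)+\sum_{(u,v)}\big|\{j:1\le j\le g(u,v),\ j<\eta_s\}\big|.$$

Substitute this into (6). The coefficients $p_{s-1}-p_s$ are nonnegative and sum to at most $L$, so the first two terms contribute at most $m+L\lambda(F)$.

Next fix a pair and an index $j$, and let $s$ be the least stage number with $j<\eta_s$, if there is one. By telescoping, $j$ contributes at most $p_{s-1}$. If $j<s$, then $j<L$ and this contribution is $O(L/j)$. Otherwise it is $O(\log(11\ell/j))$ by (3). Summing over $j$ and using (4), the pair contributes

$$O\big(L\log L+g\log(2\ell/g)\big).$$

Summing over the $P(F)$ pairs completes the proof. ∎

## 3. Compression with one reference

When the competitor is a branching, we can remove the factor $\log L$ and keep the references acyclic. We compute a maximum weight branching in a sparse subgraph, as in [3]. The subgraph may miss the heaviest edges, but a small set of uncompressed lists compensates for each edge that is missed.

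**Theorem 3.1.** *There is a randomized algorithm with the running and decoding times of Theorem 2.1 that outputs an encoding with acyclic references, possibly several per vertex. With probability at least $1-1/n$, for every $1$-scheme with cost $\beta m$ and $P$ references, the length is at most*

$$\beta m+O\big(m\log(2\beta)+PL+n\big).$$

*In particular, it is $O(\mathrm{OPT}_1+n)$.*

**Proof.** We again assume $L\ge s_0$. Assign the vertices independently and uniformly to $L$ classes. The members of a class of least total degree are the *seeds*. Writing out their links costs at most $m$ bits.

We use the same stages, rounds and keys as before. A *bucket* is the set of vertices with a given key in a given round. Each non-seed $v$ maintains a set $Q_v$ of uncovered links, initially $N(v)$. Whenever its key is contained in $Q_v$, it performs one of two operations.

**Operation 1.** If its bucket contains a seed, select one such seed $u$. If $|Q_v\cap N(u)|\ge\theta_s$, copy these links from $u$ at price $p_s$ each and remove them from $Q_v$.

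**Operation 2.** If its bucket contains no seed, make all other members of the bucket *candidates* for $v$.

The buckets are independent of the classes. A bucket with at least $10L^2$ members misses a given class with probability at most $e^{-10L}$. By a union bound, with probability at least $1-n^{-2}$ every such bucket meets every class. If this fails, we simply write out all lists. Otherwise each vertex acquires $O(n^\rho L^4)$ candidates.

Let $a_v$ be the total price of the links that $v$ copied, plus $L|Q_v|$. By (2), this covers the contribution of $v$ to the first two terms of Lemma 2.4. For a candidate $u$ with $g=|N(u)\cap N(v)|$, using $u$ alone would instead cost at most

$$b_{uv}=L(d_v-g)+L+\lceil2g\log(4\ell/g)\rceil.$$

Compute a maximum weight branching on the candidate edges with weights $a_v-b_{uv}$, using [11]. A non-seed with a parent copies from that parent alone, and any other non-seed uses its copies from seeds. Seeds have no references, so there are no cycles. Each weight takes time $O(d_v\log n)$ to compute, which gives the stated running time.

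For the analysis, write $t=|Q_v\cap N(u)|$. We claim that after stage $s$, for each non-seed $v$ and each $u\ne v$, either $u$ is a candidate for $v$ or $t<\eta_s$.

Say that $u$ collides with $v$ if they have the same key and it is contained in $Q_v$. For $t\ge s$ this has probability $\binom ts/\binom\ell s$, so the earlier collision estimates apply. While the claim fails for $(u,v)$, each round has probability at least $\frac12 2^{-\rho L/2}$ of either making $u$ a candidate or removing at least $d_v2^{-2L/s}$ links from $Q_v$. The same Chernoff bound, with a union bound over pairs and stages, proves the claim with probability at least $1-n^{-3}$.

Now fix a $1$-scheme. Those of its edges that are candidate edges form a branching, and our branching is at least as good. A non-seed that copies nothing in the scheme has $a_v\le Ld_v$. It remains to consider a non-seed $v$ that copies $g\ge1$ links from a reference $u$ which never becomes a candidate. Put $\lambda=d_v-g$. We show that

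$$a_v\le L\lambda+O\big(L+g\log(2\ell/g)\big).\tag{7}$$

Regard the links left in $Q_v$ at the end as leaving together in a final stage $s_0-1$, at price $L$ each. List all links of $v$ in order of departure. The last $\lambda$ cost at most $L\lambda$. Label the first $g$ links $g,g-1,\dots,1$. Just before link $j$ leaves, we have $t\ge|Q_v|-\lambda\ge j$.

Labeled links that leave in stage $L$ cost at most $24g$ in total. Consider a removal of labeled links in a stage $s<L$. Stage $s+1$ is over, so $t<\eta_{s+1}$ just before the removal. There are two cases.

- If $t\ge s+1$, then (3) shows that each departing link $j$ has price $O(\log(11\ell/j))$. By (4), all links of this kind cost $O(g\log(2\ell/g))$.
- If $t\le s$, at most $s$ labeled links remain. The removal takes at least $s$ links or empties $Q_v$, so it takes all the labeled ones. This case therefore occurs at most once, and its labeled links cost at most $sp_s=O(L)$.

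This proves (7). The same bound holds for $b_{uv}$ when $u$ is a candidate. Summing over the vertices and applying (1) with $c=1$ proves the theorem. ∎

## 4. Copying models and bicliques

Reference compression was suggested by random graph models in which new pages copy links from old ones [2,15]. We consider a general model of this kind. Fix an order of the vertices, unknown to the compressor, and integers $0\le a_v\le d$, with $a_v=d$ for the first vertex. In its turn, $v$ chooses at most $c$ earlier vertices and $d-a_v$ distinct links from their lists, by any deterministic or randomized rule. It then adds a uniformly random set of $a_v$ other links. Let $H(G)$ be the entropy of the resulting graph. No prefix code has expected length below $H(G)$.

**Corollary 4.1.** *If $d=n^{o(1)}$ and $c\log\log n=o(d)$, the algorithm of Theorem 2.3 has expected output length at most $H(G)+o(m\log n)$.*

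**Proof.** The process defines a copy forest with $\lambda(F)=\sum_va_v$ and $P(F)\le cn$. Since $\ell\le2d$, the entropy bound gives $I(F)\le m(2+\log(c+1))$. The expected length is therefore at most $L\sum_va_v+o(mL)$. By the chain rule,

$$H(G)\ge\sum_v\log\binom{n-d+a_v}{a_v}\ge\sum_va_v\log\frac{n-d}d=L\sum_va_v-o(mL).\qquad∎$$

Another method of compressing web graphs replaces complete bipartite subgraphs by auxiliary vertices [6]. Suppose that the edges are partitioned into a set $E_0$ and nonempty bicliques $A_i\times B_i$, with each vertex in at most $c$ of the sets $A_i$. This representation takes $W=L\big(|E_0|+\sum_i(|A_i|+|B_i|)\big)$ bits.

**Corollary 4.2.** *With probability at least $1-1/n$, the algorithm of Theorem 2.3 has output length $O(W\log\log n+m\log(c+1)+n)$ for every such partition.*

**Proof.** Let a member of $A_i$ of least degree store $B_i$, and let the other members copy it. The resulting copy forest has $L(\lambda(F)+P(F))\le W$. Each vertex $v$ copies from at most $c$ lists, each with $\ell\le2d_v$, so $I(F)\le m(2+\log(c+1))$. ∎
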